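# On Broadcast Channels with Causal State Information at the Transmitter: When Shannon Strategies Suffice

Claude

*Autonomous unpublished manuscript*

*Abstract*— Superposition coding of Shannon strategies achieves the capacity region of the degraded broadcast channel with causal state information at the transmitter. We prove that the same formula gives the capacity region of a strictly larger class of channels, which we call causally less noisy. The proof rests on a single-letter outer bound for all two-receiver channels with finite alphabets and i.i.d. state. The bound is attained along one face whenever the channel is mixed with an erasure link whose packets are long enough. Among channels whose strategy channel is less noisy, this yields a necessary and sufficient condition for the formula to remain valid under mixing with every degraded channel. Degradedness of the strategy channel alone does not suffice. We find the entire capacity region of a family of counterexamples, and show that past states can enlarge the region by a factor approaching two.

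## I. INTRODUCTION

Shannon [1] proved in 1958 that a transmitter which learns an i.i.d. state causally loses nothing by forgetting the past. It may code over *strategies*, that is, maps $t$ from states to inputs, and send $X_i=T_i(S_i)$. The capacity is that of the *strategy channel* from $T$ to $Y$:
$$C=\max_{p(t)}I(T;Y).$$

Steinberg [2] and, independently, Sigurjónsson and Kim [3, Theorem 1] carried this result over to broadcasting. If the channel is degraded in the sense that $(X,S)\to Y_1\to Y_2$, the capacity region is the set $\mathcal R$ of rate pairs with
$$R_1\le I(T;Y_1|U),\qquad R_2\le I(U;Y_2) \tag{1}$$
for some $(U,T)$ independent of $S$. Extensions to cooperating receivers [4] and to message side information [5] retain this degradedness in their capacity results for causal state.

Formula (1) involves only the strategy channel, whereas its hypothesis concerns the pair $(X,S)$. One might expect an ordering of the strategy channel to be enough. Indeed, the preprint of Pereg and Steinberg [6, Theorem 6] states that Shannon strategies are optimal for every channel with degraded message sets. On the other hand, past states help on multiple access channels [7], and feedback or strictly causal state information can help on broadcast channels [8]–[11]. In this paper we ask which hypothesis (1) really needs.

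In Section II we prove that (1) is the capacity region whenever
$$I(V;Y_2)\le I(V;Y_1)+I(V;S|T,Y_1) \tag{2}$$
for all $p(t)p(s)p(v|t,s)$. The last term allows the weak receiver to learn things about the state that the strong receiver cannot. The converse comes from an outer bound $\mathcal R^*$ that needs no ordering of the receivers.

In Section III we mix an arbitrary channel with an erasure link. If the packets are long enough, the outer bound gives a face of the capacity region of the mixture exactly. It follows that, for channels with a less noisy strategy channel, (1) survives mixing with all degraded channels if and only if $\mathcal R^*=\mathcal R$.

In Section IV we solve a family of channels whose strategy channel is degraded and for which (1) holds only on one side of a sharp threshold. This family contradicts the statement quoted from [6].

## II. CAUSALLY LESS NOISY BROADCAST CHANNELS

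*Definition 1:* A channel $N$ consists of finite alphabets $\mathcal X,\mathcal S,\mathcal Y_1,\mathcal Y_2$, a state distribution $p(s)$, and a memoryless transition law $p(y_1,y_2|x,s)$. The states are i.i.d. and independent of the messages $W_1,W_2$, which are uniform and independent. The transmitter sends $X_i=x_i(W_1,W_2,S^i)$, and receiver $j$ estimates $W_j$ from $Y_j^n$. We write $\mathcal C(N)$ for the capacity region under the average error criterion.

State information at a receiver is modeled as part of its output. Logarithms are to base 2. Let $\mathcal T$ be the set of maps $\mathcal S\to\mathcal X$. The strategy channel is $\sum_s p(s)p(y_1,y_2|t(s),s)$, and a *Shannon strategy code* is a code for this channel. The strategy channel is *less noisy* if $I(U;Y_2)\le I(U;Y_1)$ for all $p(u,t)$. We call $N$ *degraded* if $p(y_2|x,s)=\sum_{y_1}p(y_1|x,s)q(y_2|y_1)$ for some $q$.

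*Definition 2:* The channel $N$ is *causally less noisy* if (2) holds for all $p(t)p(s)p(v|t,s)p(y_1,y_2|t(s),s)$.

*Theorem 1:* If $N$ is causally less noisy, then $\mathcal C(N)=\mathcal R(N)$, the region defined by (1).

The auxiliary variables of [3] correspond to $U=U_2$ and $T=f(U_1,U_2,\cdot)$. Degraded channels satisfy (2) by data processing, so Theorem 1 contains [3, Theorem 1].

Call a law *admissible* if it has the form
$$p(u,t)\,p(s)\,p(v|u,t,s)\,p(y_1,y_2|t(s),s),$$
and put
$$\Delta=I(V;Y_2|U)-I(V;Y_1|U)-I(V;S|U,T,Y_1). \tag{3}$$
Thus $N$ is causally less noisy if and only if $\Delta\le0$ for every admissible law. Let $\mathcal R^*(N)$ be the set of nonnegative rate pairs such that
$$R_1\le I(T;Y_1|U)+\Delta,\qquad R_2\le I(U;Y_2) \tag{4}$$
for some admissible law. A constant $V$ gives $\mathcal R\subset\mathcal R^*$.

*Theorem 2:* Every channel satisfies $\mathcal C(N)\subset\mathcal R^*(N)$.

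The auxiliary alphabets can be bounded. Consider $\varphi=H(Y_1)-H(Y_2)+H(S|T,Y_1)$ as a function of the law of $(T,S)$. Then
$$\Delta=E\,\varphi\big(p(\cdot,\cdot|U,V)\big)-E\,\varphi\big(p(\cdot,\cdot|U)\big).$$
The support lemma [12, Appendix C], applied first to $V$ for each $u$ and then to $U$, allows $|\mathcal V|\le|\mathcal T||\mathcal S|$ and $|\mathcal U|\le|\mathcal T|+1$. Hence both regions are compact. They are convex because a time-sharing variable can be adjoined to $U$.

*Lemma 1:* Let $(U,M)$ be independent of $S$, and let the strategy $T$ be a function of $M$. Suppose that, given $(U,M,S,V)$, the outputs have law $p(y_1,y_2|T(S),S)$. Let $\Delta_M$ denote (3) with $M$ in place of $T$. Then $(U,T,S,V,Y_1,Y_2)$ is admissible,
$$I(M;Y_1|U)=I(T;Y_1|U),\qquad \Delta_M\le\Delta,$$
and
$$I(M;Y_1,V|U)-I(V;M,S|U,Y_2)=I(M;Y_1|U)+\Delta_M. \tag{5}$$

*Proof:* Admissibility is immediate. The law of $(S,Y_1)$ given $(U,M)$ depends only on $T$. This gives the first equality, and also
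$$I(V;S|U,M,Y_1)=H(S|U,T,Y_1)-H(S|U,M,Y_1,V)\ge I(V;S|U,T,Y_1).$$
Therefore $\Delta_M\le\Delta$. For (5), expand
$$I(M;Y_1,V|U)=I(M;Y_1|U)+I(V;M,S|U,Y_1)-I(V;S|U,M,Y_1),$$
and use $I(V;M,S|U,Y_j)=I(V;M,S|U)-I(V;Y_j|U)$ for $j=1,2$. ∎

*Proof of Theorem 2:* Take a sequence of codes with vanishing error probability, and define
$$M_i=(W_1,W_2,S^{i-1}),\qquad U_i=(W_2,Y_2^{i-1}),\qquad V_i=Y_{1,i+1}^n,$$
and $T_i=x_i(M_i,\cdot)$. By causality, $(U_i,M_i)$ is independent of $S_i$. Given the messages and $S^n$, the output pairs are independent over time, and the law of the $i$th pair depends only on $(X_i,S_i)$. So Lemma 1 applies at each time $i$.

Let $a_i=I(M_i;Y_{1,i}^n|U_i)$ and $a_{n+1}=0$. Then $a_1=I(W_1;Y_1^n|W_2)$, and
$$a_i=I(M_i;Y_{1i},V_i|U_i),\qquad a_{i+1}=I(M_i,S_i;V_i|U_i,Y_{2i}).$$
Hence $a_i-a_{i+1}$ is the left side of (5). By Fano's inequality and Lemma 1, for some $\delta_n\to0$,
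$$n(R_1-\delta_n)\le a_1=\sum_{i=1}^n(a_i-a_{i+1})\le\sum_{i=1}^n\big[I(T_i;Y_{1i}|U_i)+\Delta_i\big],$$
where $\Delta_i$ is (3) at time $i$. Also,
$$n(R_2-\delta_n)\le I(W_2;Y_2^n)\le\sum_{i=1}^nI(U_i;Y_{2i}).$$
Adjoining a uniform time index to $U$ gives (4) up to $\delta_n$, and compactness finishes the proof. ∎

The combination of past outputs of one receiver with future outputs of the other goes back to the Körner–Marton outer bound (see [13]) and to El Gamal [14]. Here the future outputs are kept out of $U_i$, because they depend on $S_i$.

*Proof of Theorem 1:* We begin with achievability. Given $p(u,t)$, take $V=U$ in (2). The last term vanishes, so the strategy channel is less noisy. Superposition coding [12, Ch. 5] on that channel achieves all rates with
$$R_1<I(T;Y_1|U),\qquad R_2<\min\{I(U;Y_1),I(U;Y_2)\},$$
and hence achieves (1).

For the converse, $\Delta\le0$ gives $\mathcal R^*=\mathcal R$, and Theorem 2 applies. ∎

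Theorem 1 covers channels that are less noisy with respect to the joint input $(X,S)$, a case that can also be handled with the inequality of Nair and Wang [15]. The next corollary goes further, since it lets the weak receiver observe the state itself part of the time.

*Corollary 1:* Let $|\mathcal S|\ge2$ and
$$\gamma=\min_{x,x',\,s\ne s'}\ \sum_{y_1}\min\{p(y_1|x,s),\,p(y_1|x',s')\}.$$
Suppose that
$$p(y_2|x,s)=(1-\beta)\sum_{y_1}p(y_1|x,s)q(y_2|y_1)+\beta\,q'(y_2|s)$$
for some channels $q,q'$ and some $0\le\beta\le\gamma$. Then $N$ is causally less noisy.

*Proof:* Convexity of mutual information in the channel and data processing give $I(V;Y_2)\le I(V;Y_1)+\beta I(V;S)$.

A channel whose rows are pairwise within total variation distance $\eta$ multiplies relative entropy by at most $\eta$ [16]. For each fixed strategy, this applies to $S\to Y_1$ with $\eta=1-\gamma$. Therefore
$$I(V;S|T,Y_1)=I(V;S|T)-I(V;Y_1|T)\ge\gamma I(V;S|T)\ge\gamma I(V;S),$$
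where the last step uses the independence of $T$ and $S$. This proves (2). ∎

## III. BROADCAST CHANNELS WITH AN ERASURE MODE

*Definition 3:* In the *mixture* $N\oplus N'$, a fair coin $J$ selects $N$ or $N'$ independently at each time. The state consists of $J$ and the state of the selected channel. The input is a pair, of which only the selected coordinate is used. Each receiver observes $J$ and its output from the selected channel.

For an integer $L\ge1$ and a real $\lambda>1$, the *erasure link* $E_{L,\lambda}$ has no state and has input $K\in\{0,1\}^L$. Receiver 1 observes $K$. Receiver 2 observes $K$ with probability $1/\lambda$, and an erasure otherwise.

For $\lambda\ge0$, let $F_\lambda(N)$ and $F^*_\lambda(N)$ be the maxima of $R_1+\lambda R_2$ over $\mathcal R(N)$ and $\mathcal R^*(N)$. These functions are continuous in $\lambda$ and determine the two regions.

*Theorem 3:* Let $N$ be any channel and let $\lambda>1$. Put
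$$\kappa=\lceil\log(|\mathcal T||\mathcal S|)\rceil,\qquad r_0=\frac{\kappa+\lambda\log|\mathcal Y_2|}{\lambda-1}.$$
For every integer $L\ge\max\{1,\kappa+r_0\}$,
$$\max_{(R_1,R_2)\in\mathcal C(N\oplus E_{L,\lambda})}(R_1+\lambda R_2)=\tfrac12\big(F^*_\lambda(N)+L\big). \tag{6}$$
The maximum is attained on a segment whose projection on the $R_2$ axis has length at least $(L-\kappa-r_0)/(2\lambda)$. The corresponding maximum for Shannon strategy codes is $\frac12(F_\lambda(N)+L)$. These statements remain true if receiver 1 must also decode $W_2$.

Thus past states are worth exactly $\frac12(F^*_\lambda-F_\lambda)$ on this face. This tells us how far the hypothesis of Theorem 1 can be relaxed.

*Theorem 4:* For a channel $N$ with a less noisy strategy channel, the following are equivalent:

1) $\mathcal R^*(N)=\mathcal R(N)$.
2) $\mathcal C(N\oplus D)=\mathcal R(N\oplus D)$ for every degraded channel $D$.
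3) $\mathcal C(N\oplus D)=\mathcal R(N\oplus D)$ for every erasure link $D$.

The class $\mathcal K$ of such channels contains all causally less noisy channels and is closed under mixing. Moreover, $\mathcal C=\mathcal R$ throughout $\mathcal K$.

In particular, consider all classes of channels with less noisy strategy channels that contain the degraded channels and are closed under mixing. Among them, $\mathcal K$ is the largest on which (1) is the capacity region.

The proofs use two lemmas.

*Lemma 2:* For $\lambda\ge0$,
$$F_\lambda(N\oplus N')=\tfrac12\big(F_\lambda(N)+F_\lambda(N')\big),$$
$$F^*_\lambda(N\oplus N')\le\tfrac12\big(F^*_\lambda(N)+F^*_\lambda(N')\big).$$
Mixing preserves the property of being causally less noisy, and also that of having a less noisy strategy channel.

*Proof:* Take an admissible law for the mixture. The coin $J$ is independent of $(U,T)$ and is a function of each output. Hence $I(T;Y_1|U)$, $I(U;Y_j)$ and $\Delta$ are the averages of their values conditioned on $J$. In $\Delta$, the two terms $I(V;J|U)$ cancel.

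Given $J$, Lemma 1 applies to the selected channel, with $M$ equal to the strategy of the mixture. This proves both upper bounds and both preservation claims. Independent optimal pairs $(U,T)$ for $N$ and $N'$ give the lower bound on $F_\lambda$. ∎

*Lemma 3:* Fix an admissible law for $N$ with $\mathcal V\subset\{0,1\}^\kappa$, where $\kappa$ is any integer with $0\le\kappa\le L$. For real $r\in[0,L-\kappa]$, let
$$\rho_1=I(T;Y_1,V|U)+H(V|U,T,S)+L-\kappa-r,$$
$$\rho_2=\min\Big\{r,\ I(U;Y_2)+\frac{\kappa+r-H(V|U,Y_2)}{\lambda}\Big\}.$$
Then $\frac12(\rho_1,\rho_2)\in\mathcal C(N\oplus E_{L,\lambda})$, even if receiver 1 must decode both messages.

The scheme uses the strong receiver's spare ability to decode the cloud center, an idea of Wu and Wigger [11], together with Gel'fand–Pinsker binning [17]. The description $V$ is sent symbol by symbol, masked by a codeword for $W_2$. Receiver 2 never decodes $V$, but whatever it knows about $V$ reduces its noise.

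*Proof:* We first code for $n$ uses of $N$ followed by $n$ uses of the link. Write each packet as $(A,B)$, where $A$ has $\kappa$ bits and $B$ has $L-\kappa$ bits. Split $w_1$ into $(w_{11},w_{12},w_{13})$, with rates below $I(T;Y_1,V|U)$, $H(V|U,T,S)$ and $L-\kappa-r$, respectively. Give $w_2$ a rate below $\rho_2$. A part whose bound is zero is omitted. Typicality is as in [12, Chs. 2–3], with small tolerances that increase from step to step.

*Codebook Generation.* Draw a binary i.i.d. sequence $Q^n$ with $(L-\kappa)P(Q=1)=r$. For each $w_2$, draw $(u^n,g^n,b^n)(w_2)$ i.i.d., with independent components $U\sim p(u)$, $G$ uniform on $\{0,1\}^\kappa$, and $B$ uniform on $\{0,1\}^{L-\kappa}$. For each $(w_2,w_{11})$, draw $t^n$ according to $\prod_ip(t_i|u_i(w_2))$. Assign to each sequence in $\mathcal V^n$ an independent uniform label from the range of $w_{12}$. All of this is known to every terminal.

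*Encoding.* On $N$, send $x_i=t_i(s_i)$. Then choose the first $v^n$ with label $w_{12}$ that is jointly typical with $(u^n,t^n,s^n)$, or a fixed sequence if there is none. On the link, send $A_i=v_i\oplus g_i(w_2)$. The second field carries $b_i(w_2)$ when $Q_i=1$, and uncoded bits of $w_{13}$ when $Q_i=0$.

*Decoding.* Receiver 1 reads $w_{13}$ and finds the unique $w_2$ that matches the fields with $Q_i=1$. It removes $g^n(w_2)$ to obtain $v^n$, whose label is $w_{12}$. It then finds the unique $w_{11}$ for which $(u^n,t^n,v^n,y_1^n)$ is typical.

Receiver 2 discards the second field when $Q_i=0$. Its remaining link output $Z_i$ is either an erasure or $(A_i,Q_ib_i)$. It finds the unique $w_2$ for which $(u^n,g^n,b^n)(w_2)$ is jointly typical with $(y_2^n,Q^n,Z^n)$.

We now bound the error probability. A typical $(u^n,t^n,s^n)$ is jointly typical with at least $2^{n(H(V|U,T,S)-\delta)}$ sequences $v^n$, where $\delta$ is arbitrarily small. So the encoder finds one with the required label, with probability tending to one.

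The choice of $v^n$ does not involve $Q^n$, $g^n$, $b^n$, the outputs or the erasures. Given $(u^n,t^n,s^n,v^n)$, these are therefore generated memorylessly. By the conditional typicality lemma, the transmitted tuple is typical with probability tending to one.

The fields with $Q_i=1$ contain $nr+o(n)$ bits with high probability, and the other second fields contain $n(L-\kappa-r)+o(n)$ bits. Hence $w_{13}$ fits, and receiver 1 identifies $w_2$, whose rate is below $r$. Given $u^n$, a wrong codeword $t^n$ is independent of $(v^n,y_1^n)$. The packing lemma then shows that $w_{11}$ is decoded.

A wrong triple $(u^n,g^n,b^n)$ is independent of the observation of receiver 2. Since $G$ is uniform, the packing lemma permits every rate below
$$I(U,G,B;Y_2,Q,Z)=I(U;Y_2)+\frac1\lambda\big[\kappa+r-H(V|U,Y_2)\big].$$
So receiver 2 also succeeds.

To run this code on the mixture, use $k+1$ blocks of length $\lceil2n(1+\delta)\rceil$. For fixed $k$, every block contains at least $n$ uses of each channel with probability tending to one. Send the first phase of the $j$th message pair in block $j$, and its second phase in block $j+1$. This respects causality. Letting $n\to\infty$, and then $k\to\infty$ and $\delta\to0$, gives the factor $\frac12$. ∎

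*Proof of Theorem 3:* For achievability, take a law attaining $F^*_\lambda(N)$ with $|\mathcal V|\le2^\kappa$. Apply Lemma 3 with $r\in[r_0,L-\kappa]$. Since $\log|\mathcal Y_2|+(\kappa+r)/\lambda\le r$, the second term of the minimum gives $\rho_2$. By (5) with $M=T$,
$$\rho_1+\lambda\rho_2=I(T;Y_1,V|U)-I(V;T,S|U,Y_2)+\lambda I(U;Y_2)+L=F^*_\lambda(N)+L.$$
Varying $r$ traces out the segment.

For the converse, the link is degraded, so
$$F^*_\lambda(E_{L,\lambda})=F_\lambda(E_{L,\lambda})=\max\,[H(K|U)+I(U;K)]=L.$$
Theorem 2 and Lemma 2 now give (6).

It remains to treat Shannon strategy codes. For a channel without state and $\lambda\ge1$,
$$\begin{aligned}I(T;Y_1|U)+\Delta+\lambda I(U;Y_2)&=I(T;Y_1|U,V)+I(V;Y_2|U)+\lambda I(U;Y_2)\\&\le I(T;Y_1|U,V)+\lambda I(U,V;Y_2)\le F_\lambda.\end{aligned}$$
Theorem 2, applied to the strategy channel of the mixture, therefore bounds these codes by $\frac12(F_\lambda(N)+L)$.

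To attain this value, take $(U,T)$ optimal for $F_\lambda(N)$ and an independent uniform packet $K$. Use superposition coding with cloud center $(U,K)$ and satellite $(T,K)$. Receiver 1 can decode the cloud center, because $L\ge r_0$ implies $I(U;Y_2)+L/\lambda\le L$.

In both schemes receiver 1 decodes $W_2$, which proves the last claim. ∎

*Proof of Theorem 4:* Let $\mathcal K$ be the class of channels that have a less noisy strategy channel and satisfy 1). On $\mathcal K$, superposition coding achieves $\mathcal R$ and Theorem 2 gives the converse. The proof of Theorem 1 shows that causally less noisy channels, and hence degraded channels, belong to $\mathcal K$. Lemma 2 shows that $\mathcal K$ is closed under mixing. So 1) implies 2), which implies 3).

Now assume 3). Theorem 3 and Lemma 2 give $F^*_\lambda(N)=F_\lambda(N)$ for all $\lambda>1$, and by continuity for $\lambda=1$. Let $C_1=\max_{p(t)}I(T;Y_1)$. Since the strategy channel is less noisy,
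$$I(T;Y_1|U)+I(U;Y_2)\le I(T;Y_1),$$
so $F_1\le C_1$. For $0\le\lambda\le1$ we obtain
$$C_1\le F_\lambda\le F^*_\lambda\le F^*_1=F_1\le C_1.$$
Thus $F^*_\lambda=F_\lambda$ for all $\lambda\ge0$, which is 1). ∎

## IV. FADING DIRTY PAPER BROADCAST CHANNELS

*Definition 4:* Let $P_\epsilon$ have a binary input and a uniform binary state. Receiver 1 observes $(X\oplus\Theta S,\Theta)$, where $\Theta$ is a fair bit that is independent of $(X,S)$ and unknown to the transmitter. Receiver 2 observes $S$ through a channel with erasure probability $\epsilon\in[0,1]$. Put $N_\epsilon=P_\epsilon\oplus E_{2,2}$.

In $P_\epsilon$, the law of $Y_2$ does not depend on the strategy. Hence the strategy channel of $N_\epsilon$ is degraded for every $\epsilon$.

*Theorem 5:* The capacity region of $N_\epsilon$ is
$$\tfrac12\operatorname{conv}\Big\{(0,0),\ (0,1),\ (\tfrac12,1),\ (\tfrac52,0),\ (1,1-\tfrac\epsilon2),\ (1+\epsilon,1-\epsilon)\Big\}, \tag{7}$$
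whether or not receiver 1 must decode $W_2$. The region achievable by Shannon strategy codes is $\mathcal R(N_\epsilon)$, which is obtained by deleting the last two points. The two regions coincide if and only if $\epsilon\ge\frac12$.

*Proof:* For achievability, apply Lemma 3 with $U$ constant and $T$ uniform on the two constant strategies.

- With $V$ constant and $\kappa=0$, we have $I(T;Y_1)=\frac12$. The choices $r=0$ and $r=2$ give $(\frac52,0)$ and $(\frac12,1)$.
- With $V=S$ and $\kappa=1$, we have $I(T;Y_1,V)=1$ and $H(V|Y_2)=\epsilon$. The choices $r=1$ and $r=1-\epsilon$ give the last two points.

For the converse, condition on the coin sequence $J^n$, which both receivers know. Suppose that it selects $P_\epsilon$ a total of $m$ times and the link $m'$ times. Let $\mathbf S,\mathbf X,\boldsymbol\Theta$ be the sequences in the first mode, and let $\mathbf K$ be the sequence of packets. Both $\mathbf X$ and $\mathbf K$ are functions of $(W_1,W_2,\mathbf S)$. Put
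$$a=I(W_1;\mathbf K),\qquad b=I(\mathbf S;\mathbf K|W_1)\le m.$$

For receiver 1, we compare two fading realizations, in the manner of [18]. The bitwise complement $\bar{\boldsymbol\Theta}$ has the same law as $\boldsymbol\Theta$, and
$$\mathbf S=(\mathbf X\oplus\boldsymbol\Theta\mathbf S)\oplus(\mathbf X\oplus\bar{\boldsymbol\Theta}\mathbf S).$$
Therefore
$$m-b=H(\mathbf S|\mathbf K,W_1)\le2H(\mathbf X\oplus\boldsymbol\Theta\mathbf S\,|\,\boldsymbol\Theta,\mathbf K,W_1),$$
and so
$$I(W_1;Y_1^n)\le a+m-\tfrac12(m-b). \tag{8}$$

For receiver 2, first note that
$$I(W_2;Y_2^n)\le I(W_2;\mathbf K|W_1,\mathbf S)\le H(\mathbf K|W_1,\mathbf S)\le2m'-a-b. \tag{9}$$
Next, let $\tilde{\mathbf S}$ be its erased copy of $\mathbf S$, and let $\mathcal A$ be the set of packets it receives. For each value of $\mathcal A$,
$$H(\mathbf K_{\mathcal A}|W_2,\tilde{\mathbf S})\ge\sum_{i\in\mathcal A}H(K_i|K^{i-1},W_2,\tilde{\mathbf S}).$$
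Since $W_2$ is independent of $\tilde{\mathbf S}$, averaging over $\mathcal A$ gives
$$I(W_2;Y_2^n)\le m'-\tfrac12H(\mathbf K|W_2,\tilde{\mathbf S}).$$
Moreover,
$$H(\mathbf K|W_2,\tilde{\mathbf S})=I(W_1;\mathbf K|W_2,\tilde{\mathbf S})+I(\mathbf S;\mathbf K|W_1,W_2,\tilde{\mathbf S}).$$
The first term is at least $a$, by independence. Expand the second by the chain rule over the erased positions. At position $i$, the conditioning contains $(W_1,S^{i-1})$ and is independent of $S_i$, so the summand is at least $I(S_i;\mathbf K|W_1,S^{i-1})$. Each position is erased with probability $\epsilon$, so the second term is at least $\epsilon b$. Thus
$$2I(W_2;Y_2^n)\le2m'-a-\epsilon b. \tag{10}$$

Average (8)–(10) over $J^n$, divide by $n/2$, and apply Fano's inequality. In the limit, $r_j=2R_j$ satisfy
$$r_1\le\tfrac12+a+\tfrac b2,\qquad r_2\le2-a-b,\qquad 2r_2\le2-a-\epsilon b \tag{11}$$
for some normalized $a\ge0$ and $b\in[0,1]$. In particular,
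$$r_2\le1,\qquad r_1+2r_2\le\tfrac52+(\tfrac12-\epsilon)b.$$
For $\epsilon\ge\frac12$ this proves (7). For $\epsilon<\frac12$ it gives $r_1+2r_2\le3-\epsilon$. Combining the three inequalities in (11) with weights $(2\epsilon,0,1)$ and $(2-2\epsilon,1-2\epsilon,1)$ also gives
$$\epsilon r_1+r_2\le1+\tfrac\epsilon2,\qquad(2-2\epsilon)r_1+(3-2\epsilon)r_2\le5-5\epsilon.$$
Together with $r_2\le1$, these are the faces of (7).

Finally, the strategy channel is degraded, so its capacity region is $\mathcal R(N_\epsilon)$. This region does not depend on $\epsilon$. Since $N_1$ is degraded, it equals (7) at $\epsilon=1$. The last two points of (7) lie outside it exactly when $3-\epsilon>\frac52$. ∎

This family shows that Theorem 1 is a strict extension. Corollary 1 applies to $P_\epsilon$ with $\gamma=\frac12$ and $\beta=1-\epsilon$. By Lemma 2, $N_\epsilon$ is causally less noisy for $\epsilon\ge\frac12$. Yet for $\epsilon<1$ it is not degraded, or even less noisy with respect to $(X,S)$. To see this, let $V$ be the state and take an independent uniform input, which gives
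$$I(V;Y_2)-I(V;Y_1)=\tfrac12(1-\epsilon)>0.$$
On this family, Theorem 1 therefore covers exactly the channels for which (1) is correct.

The region stated in [6, Theorem 6] for degraded message sets is (1) with the further constraint $R_1+R_2\le I(T;Y_1)$. On $N_0$ it allows only $R_1\le\frac14$ at $R_2=\frac12$. Theorem 5 achieves $(\frac12,\frac12)$ with receiver 1 decoding both messages, so that statement does not hold in general.

Larger alphabets give the greatest possible loss.

*Proposition 1:* Every channel satisfies $\mathcal C(N)\subset2\mathcal R(N)$. No smaller constant works for all channels with a degraded strategy channel.

*Proof:* By Shannon's theorem, $R_j\le C_j=\max_{p(t)}I(T;Y_j)$. The convex set $\mathcal R$ contains $(C_1,0)$ and $(0,C_2)$, which proves the inclusion.

For sharpness, let $L\ge2$ and $q=2^{L-1}$. Let $P$ be the channel over $\mathbb F_q$ with $Y_1=(X+\Theta S,\Theta)$ and $Y_2=S$, where $S$ and $\Theta$ are uniform and independent. For any strategy $t$ and an independent copy $S'$ of $S$,
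$$\Pr\{t(S)+\Theta S=t(S')+\Theta S'\}\le2/q.$$
Entropy is at least collision entropy, so Jensen's inequality gives $H(t(S)+\Theta S|\Theta)\ge\log q-1$. Thus $F_L(P)\le1$, and $F_L(P\oplus E_{L,L})\le(L+1)/2$.

The strategy channel of this mixture is degraded. Apply Lemma 3 with $U$ constant, $T$ uniform on the constant strategies, $V=S$, $\kappa=L-1$ and $r=1$. It achieves $\frac12(L-1,1)$, for which $R_1+LR_2=(2L-1)/2$. The ratio $(2L-1)/(L+1)$ tends to 2. ∎

## V. CONCLUDING REMARKS

The superposition formula (1) holds well beyond degraded channels, but an ordering of the strategy channel does not guarantee it. The deciding quantity is $\Delta$, which bounds the value of past states on every channel and gives their exact value on one face once a suitable erasure mode is present.

The necessity in Theorem 4 concerns mixtures: an individual channel outside $\mathcal K$ may still have capacity region (1). Theorem 3 determines one face and requires long packets. We do not know the whole capacity region of a general channel with a degraded strategy channel. We have not addressed the relay and multiple access problems of [3].

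## References

[1] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, pp. 289–293, 1958.

[2] Y. Steinberg, "Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information," *IEEE Trans. Inf. Theory*, vol. 51, pp. 2867–2877, 2005.

[3] S. Sigurjónsson and Y.-H. Kim, "On multiple user channels with causal state information at the transmitters," arXiv:cs/0508096, 2005.

[4] L. Dikstein, H. H. Permuter, and Y. Steinberg, "On state dependent broadcast channels with cooperation," arXiv:1405.5083, 2014.

[5] B. Asadi, L. Ong, and S. J. Johnson, "A unified inner bound for the two-receiver memoryless broadcast channel with channel state and message side information," arXiv:1601.03121, 2016.

[6] U. Pereg and Y. Steinberg, "The arbitrarily varying broadcast channel with degraded message sets with causal side information at the encoder," arXiv:1709.04770, 2017.

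[7] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, pp. 32–50, 2013.

[8] G. Dueck, "Partial feedback for two-way and broadcast channels," *Inf. Control*, vol. 46, pp. 1–15, 1980.

[9] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," arXiv:1012.6012.

[10] H. Kim, Y.-K. Chia, and A. El Gamal, "A note on broadcast channels with stale state information at the transmitter," arXiv:1309.7437, 2013.

[11] Y. Wu and M. Wigger, "Coding schemes with rate-limited feedback that improve over the nofeedback capacity for a large class of broadcast channels," arXiv:1401.6219, 2014.

[12] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[13] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 306–311, 1979.

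[14] A. El Gamal, "The capacity of a class of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 25, pp. 166–169, 1979.

[15] C. Nair and Z. V. Wang, "The capacity region of the three receiver less noisy broadcast channel," *IEEE Trans. Inf. Theory*, vol. 57, pp. 4058–4062, 2011.

[16] J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, and G. Zbaganu, "Relative entropy under mappings by stochastic matrices," *Linear Algebra Appl.*, vol. 179, pp. 211–235, 1993.

[17] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, pp. 19–31, 1980.

[18] A. Khisti, U. Erez, A. Lapidoth, and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, vol. 53, pp. 1814–1827, 2007.
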